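# A Short Convergence Proof for Inertial Algorithms for Split Variational Inclusion and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Filali, Dilshad, Alyasi and Akram proposed a self-adaptive inertial algorithm for a split variational inclusion with maximal monotone operators, coupled with the fixed point problem of a nonexpansive mapping, in real Hilbert spaces. Their main theorem states that, if a common solution exists, the inertial terms are summable and the parameters obey standard control conditions, then the iterates converge strongly to the common solution of least norm. We give a short, self-contained proof under the same hypotheses, and in fact under weaker control conditions. The proof rests on one lower bound for a penalized norm. It needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences. We also prove their weak convergence theorem.

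**Keywords:** split variational inclusion; fixed point problem; inertial algorithms; minimum-norm solution; strong convergence

**MSC:** 47H05; 47H09; 47J25

## 1. Introduction

Split problems ask for a solution of one problem whose image under a linear operator solves another. The prototype is the split feasibility problem of Censor and Elfving [1], which was extended to variational inequalities by Censor et al. [2] and to monotone inclusions by Moudafi [3]. Byrne et al. [4] studied the split variational inclusion problem

$$\text{find } z\in X_1 \text{ such that } 0\in A_1(z) \text{ and } 0\in A_2(Bz), \tag{1}$$

where $A_1,A_2$ are maximal monotone operators on real Hilbert spaces $X_1,X_2$ and $B:X_1\to X_2$ is bounded and linear. In terms of resolvents $R_1,R_2$ of $A_1,A_2$, their method is

$$z_{n+1}=R_1\big[z_n-\lambda B^*(I-R_2)Bz_n\big],\qquad 0<\lambda<2/\|B\|^2. \tag{2}$$

Kazmi and Rizvi [5] required the solution to be also a fixed point of a nonexpansive mapping.

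Filali et al. [6] combined self-adaptive step sizes in the manner of López et al. [7], which avoid computing $\|B\|$, with the inertial step of Alvarez and Attouch [8]. They stated a weak convergence theorem for (1) and a strong convergence theorem for the coupled problem. Their argument for the latter first bounds the iterates and then treats two cases, following Maingé [9]. In each case it shows that successive differences vanish, and it uses the variational characterization of the projection and a lemma of Xu [10].

Shorter arguments are known for the related iteration of Halpern [11] type,

$$z_{n+1}=\xi_n u+(1-\xi_n)T_nz_n. \tag{3}$$

Aoyama et al. [12] proved a general theorem for strongly quasi-nonexpansive sequences $\{T_n\}$, which Aoyama [13] used to simplify other convergence proofs. The closest argument to ours is that of Khatibzadeh and Mohebbi [14, Theorem 2.3]. They bound the iterates, expand the squared distance to the solution, and apply a subsequence lemma of Saejung and Yotkaew [15], which absorbs the two cases. In finite dimensions, Barros et al. [16] use another subsequence lemma for this purpose.

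Our proof combines two known devices. As in [14], we keep the negative term involving the distance to the anchor, which here is the origin. We also divide the residual by the anchoring parameter $\xi_n$, a device that we recall from work on split fixed point problems (cf. Wang and Xu [17]). Together they produce a single quantity of the form

$$J_n=\text{squared norm}+\frac{\text{residual}}{\xi_n}.$$

A bound $J_n\le M$ along any subsequence gives both weak compactness and a vanishing residual, and hence a solution of squared norm at most $M$. This observation replaces the boundedness argument and the case analysis. We then estimate the inertial error without squaring it, so no bound on the iterates is needed there either. The comparison with a penalized norm is in the spirit of the continuous-time Tikhonov analysis of Cominetti et al. [18].

Section 2 lists the elementary facts that we use. Section 3 recalls the algorithms and estimates one step. Section 4 proves the two convergence theorems, and Section 5 illustrates the penalty bound in an example.

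## 2. Preliminaries

Let $X$ be a real Hilbert space. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Bounded sequences have weakly convergent subsequences, weakly convergent sequences are bounded, and the norm is weakly lower semicontinuous. For $p,q\in X$ and $t\in[0,1]$,

$$\|(1-t)p+tq\|^2=(1-t)\|p\|^2+t\|q\|^2-t(1-t)\|p-q\|^2. \tag{4}$$

**Definition 1.** *A mapping $T:X\to X$ is nonexpansive if $\|Tp-Tq\|\le\|p-q\|$ for all $p,q$. An operator $A:X\to2^X$ is monotone if $\langle p'-q',p-q\rangle\ge0$ whenever $p'\in A(p)$ and $q'\in A(q)$. It is maximal monotone if, in addition, it has no proper monotone extension.*

We use the following textbook facts [19]. The fixed point set $\mathrm{Fix}(T)$ of a nonexpansive mapping is closed and convex. A nonempty closed convex set $Q$ has a unique element of least norm, denoted by $P_Q(0)$. If $A$ is maximal monotone and $\mu>0$, the resolvent $R=(I+\mu A)^{-1}$ is a nonexpansive mapping defined on all of $X$, and $\mathrm{Fix}(R)=A^{-1}(0)$.

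Since $x-Rx\in\mu A(Rx)$, monotonicity gives $\langle x-Rx,Rx-p\rangle\ge0$ for $p\in A^{-1}(0)$. Equivalently,

$$\langle x-Rx,x-p\rangle\ge\|x-Rx\|^2,\qquad x\in X,\ p\in A^{-1}(0). \tag{5}$$

We also need Browder's demiclosedness principle [20], and we include its usual proof.

**Lemma 1.** *If $T:X\to X$ is nonexpansive, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.*

**Proof.** The sequence $\{z_n\}$ is bounded, and $\|z_n-Tz\|\le\|z_n-Tz_n\|+\|z_n-z\|$. Hence

$$\|z-Tz\|^2=\lim_{n\to\infty}\big(\|z_n-Tz\|^2-\|z_n-z\|^2\big)\le0.\qquad\square$$

## 3. Inertial Iterative Methods

From now on, $X_1,X_2$ are real Hilbert spaces, $A_i:X_i\to2^{X_i}$ $(i=1,2)$ are maximal monotone, $B:X_1\to X_2$ is bounded and linear, and $F:X_1\to X_1$ is nonexpansive. Let $\Lambda$ be the solution set of (1). Fix $\mu_1,\mu_2>0$, put $R_i=(I+\mu_iA_i)^{-1}$, and define

$$a(x)=x-R_1x,\qquad b(x)=Bx-R_2Bx,\qquad D(x)=\|a(x)\|^2+\|B^*b(x)\|^2. \tag{6}$$

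The set $\Lambda=\mathrm{Fix}(R_1)\cap B^{-1}(\mathrm{Fix}(R_2))$ is closed and convex. The mappings $a$ and $b$ are Lipschitz, so $D$ is bounded on bounded sets. By (5), for $x\in X_1$ and $p\in\Lambda$,

$$\langle a(x),x-p\rangle\ge\|a(x)\|^2,\qquad \langle B^*b(x),x-p\rangle\ge\|b(x)\|^2. \tag{7}$$

A quotient with denominator $D(x)=0$ is read as $0$. In this notation, the algorithms of [6] are as follows.

**Algorithm 1.** *Choose $x_0,x_1\in X_1$, $\phi\in[0,1)$, $\tau_n\in(0,2)$, and $\delta_n>0$ with $\sum_n\delta_n<\infty$. For $n\ge1$, choose $\phi_n\in[0,\phi]$ with $\phi_n\|x_n-x_{n-1}\|\le\delta_n$, and compute*

$$\begin{aligned}
v_n&=x_n+\phi_n(x_n-x_{n-1}),\\
u_n&=v_n-\tau_n\frac{\|a(v_n)\|^2}{D(v_n)}\,a(v_n),\\
w_n&=u_n-\tau_n\frac{\|b(u_n)\|^2}{D(u_n)}\,B^*b(u_n).
\end{aligned} \tag{8}$$

*Set $x_{n+1}=w_n$.*

**Algorithm 2.** *Choose the same data, together with $\zeta_n,\xi_n\in(0,1)$. Compute $v_n,u_n,w_n$ by (8), and set*

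$$x_{n+1}=(1-\zeta_n-\xi_n)u_n+\zeta_nFw_n. \tag{9}$$

**Remark 1.** Every choice of $\phi_n$ permitted in [6] is permitted here. The only property of the inertial step that we use is

$$\|v_n-x_n\|\le\delta_n. \tag{10}$$

We measure the residual of (8) by

$$e_n=\frac{\|a(v_n)\|^4}{D(v_n)}+\frac{\|b(u_n)\|^4}{D(u_n)}.$$

The next lemma is the usual computation for step sizes of this kind (cf. [6,7]), carried out once for both steps.

**Lemma 2.** *Suppose that $\Lambda\ne\emptyset$, and let $p\in\Lambda$. In either algorithm:*

*(i) $\|u_n-v_n\|^2+\|w_n-u_n\|^2\le4e_n$;*

*(ii) $\|u_n-p\|\le\|v_n-p\|$ and $\|w_n-p\|^2\le\|v_n-p\|^2-\tau_n(2-\tau_n)e_n$;*

*(iii) if $e_n\to0$ and $u_n\rightharpoonup z$ along a subsequence, then $z\in\Lambda$.*

**Proof.** The last two steps of (8) have the form $x^+=x-\tau_n\frac{h}{D(x)}g$, where

$$(x,g,h)=\big(v_n,\,a(v_n),\,\|a(v_n)\|^2\big)\quad\text{or}\quad\big(u_n,\,B^*b(u_n),\,\|b(u_n)\|^2\big).$$

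By (6) and (7), $\|g\|^2\le D(x)$ and $\langle g,x-p\rangle\ge h\ge0$. In particular, $D(x)=0$ forces $h=0$. It follows that

$$\|x^+-x\|^2\le\tau_n^2\frac{h^2}{D(x)},\qquad
\|x^+-p\|^2\le\|x-p\|^2-2\tau_n\frac{h^2}{D(x)}+\tau_n^2\frac{h^2}{D(x)}.$$

Applying these inequalities to the two steps gives (i) and (ii).

Along the subsequence in (iii), part (i) gives $v_n\rightharpoonup z$. Thus $D(v_n)$ and $D(u_n)$ are bounded, and

$$\|a(v_n)\|^4\le e_nD(v_n)\to0,\qquad\|b(u_n)\|^4\le e_nD(u_n)\to0.$$

Since $v_n\rightharpoonup z$ and $Bu_n\rightharpoonup Bz$, Lemma 1 yields $R_1z=z$ and $R_2Bz=Bz$. $\square$

## 4. Main Results

We begin with the weak convergence result [6, Theorem 1], which follows by Opial's classical argument [21]. It is not used in the proof of Theorem 2.

**Theorem 1.** *In the setting of Section 3, suppose that $\Lambda\ne\emptyset$ and $\inf_n\tau_n(2-\tau_n)>0$. Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Lambda$.*

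**Proof.** For $p\in\Lambda$, Lemma 2(ii) and (10) give

$$\|x_{n+1}-p\|\le\|v_n-p\|\le\|x_n-p\|+\delta_n.$$

Hence $\|x_n-p\|+\sum_{k\ge n}\delta_k$ is nonincreasing, and $\|x_n-p\|$ and $\|v_n-p\|$ have the same finite limit. The three parts of Lemma 2 now show that $e_n\to0$, that $x_{n+1}-u_n\to0$, and that every weak cluster point of $\{x_n\}$ lies in $\Lambda$. If $p,q$ are two such points, then

$$2\langle x_n,q-p\rangle=\|x_n-p\|^2-\|x_n-q\|^2+\|q\|^2-\|p\|^2$$

converges. Therefore $\langle p,q-p\rangle=\langle q,q-p\rangle$, that is, $p=q$. The bounded sequence $\{x_n\}$ thus has exactly one weak cluster point, and converges weakly to it. $\square$

The first assertion of the next theorem is the main result of [6, Theorem 2], with a lower limit allowed in place of a limit.

**Theorem 2.** *In the setting of Section 3, suppose that $\Lambda\cap\mathrm{Fix}(F)\ne\emptyset$ and*

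$$\xi_n\to0,\qquad\sum_n\xi_n=\infty,\qquad\liminf_{n\to\infty}\zeta_n(1-\zeta_n-\xi_n)>0,\qquad\inf_n\tau_n(2-\tau_n)>0. \tag{11}$$

*Then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $l=P_{\Lambda\cap\mathrm{Fix}(F)}(0)$. The same holds if (11) is replaced by the weaker conditions*

$$\sum_n\xi_n=\infty,\qquad\frac{c_n}{\xi_n}\to+\infty,\qquad\text{where } c_n=\tau_n(2-\tau_n)\,\zeta_n(1-\zeta_n-\xi_n). \tag{12}$$

**Proof.** Since (11) implies (12), we assume only (12). Then $\xi_n\to0$, because $c_n\le1$. We consider only $n$ so large that $c_n>0$. For these $n$, the number $\lambda_n=\zeta_n/(1-\xi_n)$ lies in $(0,1)$, and (9) reads

$$x_{n+1}=(1-\xi_n)y_n,\qquad y_n=(1-\lambda_n)u_n+\lambda_nFw_n.$$

*Step 1: the basic inequality.* Put

$$r_n=e_n+\|u_n-Fw_n\|^2,\qquad J_n=\|y_n\|^2+\frac{c_n}{\xi_n}\,r_n.$$

By (4), the inequality $\|Fw_n-l\|\le\|w_n-l\|$ and Lemma 2(ii),

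$$\begin{aligned}
\|y_n-l\|^2&\le\|v_n-l\|^2-\lambda_n\tau_n(2-\tau_n)e_n-\lambda_n(1-\lambda_n)\|u_n-Fw_n\|^2\\
&\le\|v_n-l\|^2-c_nr_n,
\end{aligned}$$

since both coefficients are at least $\tau_n(2-\tau_n)\lambda_n(1-\lambda_n)=c_n/(1-\xi_n)^2$. Applying (4) to $x_{n+1}-l=(1-\xi_n)(y_n-l)+\xi_n(-l)$ now gives

$$\|x_{n+1}-l\|^2\le(1-\xi_n)\|v_n-l\|^2+\xi_n\big[\|l\|^2-(1-\xi_n)J_n\big]. \tag{13}$$

*Step 2: the penalty bound.* We claim that

$$\liminf_{n\to\infty}J_n\ge\|l\|^2. \tag{14}$$

Suppose that $J_n\le M<\infty$ along a subsequence. Along it, $\|y_n\|^2\le M$ and $r_n\to0$, so we may also assume that $y_n\rightharpoonup z$, with $\|z\|^2\le M$. The definitions of $r_n$ and $y_n$ and Lemma 2(i) show that $Fw_n-u_n$, $y_n-u_n$ and $w_n-u_n$ tend to $0$. Hence $u_n\rightharpoonup z$, $w_n\rightharpoonup z$ and $w_n-Fw_n\to0$. Lemma 2(iii) gives $z\in\Lambda$, and Lemma 1 gives $Fz=z$. Since $l$ is the common solution of least norm, $M\ge\|z\|^2\ge\|l\|^2$. This proves (14).

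*Step 3: convergence.* Fix $\varepsilon>0$ and put $s_n=\max\{\|x_n-l\|-\varepsilon,0\}$. By (10), $\|v_n-l\|\le\varepsilon+t_n$, where $t_n=s_n+\delta_n$. By (14), the bracket in (13) is at most $\varepsilon^2$ for all large $n$, and then

$$\|x_{n+1}-l\|^2\le(1-\xi_n)(\varepsilon+t_n)^2+\xi_n\varepsilon^2\le\big(\varepsilon+\sqrt{1-\xi_n}\;t_n\big)^2.$$

The last inequality follows by expanding, because $1-\xi_n\le\sqrt{1-\xi_n}$. Thus $s_{n+1}\le\sqrt{1-\xi_n}\,s_n+\delta_n$. For all large $m$ and all $n\ge m$, iteration gives

$$s_{n+1}\le s_m\exp\Big(-\frac12\sum_{k=m}^n\xi_k\Big)+\sum_{k\ge m}\delta_k.$$

Letting $n\to\infty$ and then $m\to\infty$, we obtain $s_n\to0$. Hence $\limsup_n\|x_n-l\|\le\varepsilon$ for every $\varepsilon>0$. $\square$

The choice $\tau_n=1$ gives the following statement, which contains [6, Corollary 1].

**Corollary 1.** *In the setting of Section 3, suppose that $\Lambda\cap\mathrm{Fix}(F)\ne\emptyset$, $\sum_n\xi_n=\infty$ and $\zeta_n(1-\zeta_n-\xi_n)/\xi_n\to+\infty$. Then the sequence of Algorithm 2 with $\tau_n=1$ converges strongly to $P_{\Lambda\cap\mathrm{Fix}(F)}(0)$.*

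**Remark 2.** Condition (12) is strictly weaker than (11). For instance, it allows $\xi_n=1/(n+1)$ and $\zeta_n=\tau_n=(n+1)^{-1/3}$.

**Remark 3.** The boundedness argument in [6] uses the inequality $\|v_n-l\|\le(1-\phi_n)\|x_n-l\|+\phi_n\|x_{n-1}-l\|$, numbered (29) there. It fails when $x_{n-1}=l\ne x_n$ and $\phi_n>0$. The proof above shows that the theorem is unaffected. Corollaries 2 and 3 of [6] take $\xi_n=0$, contrary to the hypothesis $\sum_n\xi_n=\infty$. They are therefore not instances of the theorem, and we do not claim them.

## 5. Numerical Example

The bound (14) can be checked by hand on the test problem of [6]:

$$X_1=X_2=\mathbb R,\qquad A_1x=\frac x2+2,\qquad A_2x=x+2,\qquad Bx=\frac x2,\qquad Fx=\frac{x-4}2.$$

Here $l=-4$. With $\mu_1=2$ and $\mu_2=1$,

$$a(x)=\frac{x+4}{2},\qquad b(x)=\frac{x+4}{4},\qquad D(x)=\frac{17}{64}(x+4)^2.$$

Take $\tau_n=17/16$ and any $\zeta_n,\xi_n$ satisfying (12). Then

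$$u_n+4=\tfrac12(v_n+4),\qquad w_n+4=\tfrac{31}{32}(u_n+4),\qquad Fw_n+4=\tfrac{31}{64}(u_n+4).$$

For large $n$, the point $y_n$ lies between $u_n$ and $Fw_n$, so $|y_n+4|\le|u_n+4|\le2|u_n-Fw_n|$. Consequently,

$$J_n\ge\min_{y\in\mathbb R}\Big\{y^2+\frac{c_n}{4\xi_n}(y+4)^2\Big\}=\frac{16\,c_n}{c_n+4\xi_n}\longrightarrow16=|l|^2.$$

This lower bound depends neither on the starting points nor on the size of the iterates, which illustrates why no preliminary bound is needed.

## 6. Conclusions

We have proved both convergence theorems of [6] under their original hypotheses, and the strong convergence theorem also under the weaker control conditions (12). Beyond the one-step estimate and demiclosedness, the proof of strong convergence consists of two applications of identity (4), the penalty bound (14) and one linear recursion.
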